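# Reconstructing edge-exchangeable graphs from their step collections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The step collection of a graph sequence records when each edge was added but omits the endpoints of the edges. Cai, Campbell and Broderick (2016) used it to connect edge exchangeability with feature allocations, and noted that it appears to lose the connectivity of the graph. We ask how much connectivity it retains in their Poisson process model. The full step collection sequence almost surely determines the graph. After $n$ steps, for power law weights of index $\alpha$, we find the limit of the optimal probability of reconstructing the $k$ most frequent edges, and the limit of the optimal fraction of them reconstructed. The two transitions occur at $k\asymp(n^\alpha\log n)^{1/(1+4\alpha)}$ and $k\asymp(n^\alpha\log n)^{1/(1+2\alpha)}$. Neither limit changes if the observer is told every vertex weight.

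## 1 Introduction

Many networks are observed as streams of repeated interactions, such as messages or transactions. A drastic way to anonymize such a stream is to give every interacting *pair* its own meaningless identifier. The released data show when each pair interacted, but they do not say whether two pairs have a member in common.

This object already has a place in the theory of edge-exchangeable graphs: it is the *step collection* of Broderick and Cai (2016) and Cai, Campbell and Broderick (2016, Appendix C). Those authors use it to import representation theorems for partitions and feature allocations. They point out, as a drawback, that there is no evident way back from the step collection to the graph.

In this work, we show that their sparse model does offer a way back, and we measure how far it leads. The frequency of edge $\{i,j\}$ in that model is a product $w_iw_j$ of vertex weights. Identities such as $(w_1w_2)(w_3w_4)=(w_1w_3)(w_2w_4)$ therefore betray which edges meet. With finitely many steps, however, the frequencies are noisy, and infinitely many of them accumulate at zero, where accidental near-identities abound. We prove that, in the limit, an observer of the step collection nevertheless does exactly as well as one who also knows all the weights.

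We define reconstruction in Section 2 and treat infinitely many steps in Section 3. After discussing earlier work in Section 4, we give the main theorem and its algorithms in Section 5, and specialize to the beta process in Section 6. Proofs are in the appendix.

## 2 Step collections and reconstruction

Let $1>w_1\ge w_2\ge\cdots>0$ be summable weights, possibly random, and write $\mathcal W=(w_i)_i$. Given $\mathcal W$, each pair $e=\{i,j\}$ with $i\ne j$ is added at each step independently with probability $w_e:=w_iw_j$. Let $S_e\subseteq\mathbb N$ be the set of steps at which $e$ is added. In the graph $G_n$, edge $e$ has multiplicity $M_e=|S_e\cap[n]|$.

**Definition 2.1.** The *step collection* $C_n$ is the multiset of nonempty sets $S_e\cap[n]$, which we call *blocks*.

**Example 2.2.** If $\{1,2\}$ is added at steps 1 and 3, and $\{2,3\}$ at step 2, then $C_3=\{\{1,3\},\{2\}\}$. Replacing $\{2,3\}$ with $\{3,4\}$ disconnects the graph but leaves $C_3$ unchanged.

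Sort the blocks by decreasing size, breaking ties by independent uniform marks attached to the blocks. Let $e_r$ be the hidden edge behind the $r$th block.

**Definition 2.3.** A *blind rule* sees the sorted blocks and outputs vertex pairs $\hat e_1,\dots,\hat e_k$. It may be randomized and may depend on $n$, $k$ and the law of $\mathcal W$. An *informed rule* also sees $\mathcal W$. The *accuracy* of a rule is
$$A=\frac1k\max_\varphi\#\{r\le k:\varphi(\hat e_r)=e_r\},$$
where $\varphi$ ranges over permutations of $\mathbb N$. If there are fewer than $k$ blocks, the missing ones count as errors.

Thus $A=1$ means that the $k$ most frequent edges, with their arrival times, have been recovered up to the names of the vertices.

## 3 Identifiability in graph frequency models

With arbitrary edge frequencies, reconstruction is hopeless, since permuting the frequencies among the pairs preserves the law of $(C_n)_n$. Product frequencies are not always enough either, even under an exact power law.

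**Example 3.1** (One hub or two). Fix $\alpha\in(0,1)$. Choose $a,b\in(0,1)$ with $a^\alpha+b^\alpha=1$ and $\log a/\log b$ irrational. Let $T$ be the multiset of products of all finite words in $a$ and $b$, so that $T=\{1\}\uplus aT\uplus bT$. Put $U=abT$. Since $U=\{ab\}\uplus aU\uplus bU$, the multisets
$$\{1\}\uplus U\qquad\text{and}\qquad\{a,b\}\uplus U$$
have the same pairwise products. After halving all entries, we obtain two different weight sequences whose step collection sequences have the same law. By the renewal theorem (Feller, 1971, Ch. XI), each has $(c+o(1))x^{-\alpha}$ weights above $x$ as $x\to0$, for some $c>0$.

Call the weights *generic* if every product $w_iw_jw_l$ determines the multiset $\{i,j,l\}$, repeated indices allowed. The same then holds for products of one or two weights.

**Lemma 3.2.** *Let the weights be generic, and let $(v_i)_{i\in I}$ be positive numbers with $|I|\ge5$. Suppose that $v_iv_j=w_{\chi\{i,j\}}$ for an injection $\chi$ from pairs in $I$ to pairs in $\mathbb N$. Then there is an injection $\varphi:I\to\mathbb N$ with $\chi\{i,j\}=\{\varphi(i),\varphi(j)\}$ and $v_i=w_{\varphi(i)}$.*

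**Theorem 3.3.** *If the weights are generic, then $(C_n)_n$ almost surely determines $\mathcal W$ and $(G_n)_n$. This applies whenever $\mathcal W$ is a Poisson process on $(0,1)$ whose rate measure $\nu$ is nonatomic and infinite, with $\int w\,\nu(dw)<\infty$.*

## 4 Related work and connection to planted matching

Edge exchangeability was developed by Crane and Dempsey (2018) and in the papers cited above. Janson (2018) studied the resulting simple graphs, including those with product frequencies. Campbell, Cai and Broderick (2018) preserve connectivity by recording one set of steps per vertex, which changes what is observed. We know of no earlier result on reconstruction from the step collection itself.

On a logarithmic scale, Section 3 concerns recovering numbers from their pairwise sums. Selfridge and Straus (1958) showed that a finite multiset is always recoverable when its size is not a power of two. Lambek and Moser (1959) gave an infinite counterexample, which corresponds to geometrically decaying weights; see Fomin (2017) for a survey. Lemma 3.2 adapts the line graph argument of Whitney (1932). It is an elementary analogue of the generic uniqueness theorems for unlabeled distances of Boutin and Kemper (2004) and Gortler, Theran and Thurston (2018). Our algorithm borrows the idea of growing a small rigid seed from unlabeled trilateration (Gkioulekas et al., 2021). Huang and Dokmanić (2018) treat noisy unlabeled distances algorithmically.

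The closest statistical results concern planted matching, where $k$ known independent points must be matched to noisy copies. On the line, Kunisky and Niles-Weed (2022) showed that maximum likelihood has its exact and almost exact recovery transitions at signal-to-noise ratios $k^4$ and $k^2$. Lufkin, Wu and Xu (2024) prove sharp thresholds for shuffled linear regression. Fan, Wee and Yang (2026) obtain a Poisson limit for the matching posterior at the second scale, and the function $\psi$ below is a quantity of that kind.

The same two scales appear here. But our points are dependent products of infinitely many unknown weights, and a rule is credited with its best relabeling of the vertices. We obtain the optimal limiting performance, including its constants, in this setting.

## 5 Reconstruction in Poisson process graph frequency models

**Model.** Let $\mathcal W$ be a Poisson process on $(0,1)$ with rate measure $\nu$, where $\int w\,\nu(dw)<\infty$. Assume that $\nu$ has a density $\nu'$ that is bounded on compact subsets of $(0,1)$, and that
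$$\nu'(w)\sim\alpha Lw^{-1-\alpha},\qquad w\to0,\tag{1}$$
for some $\alpha\in(0,1)$ and $L>0$. Define
$$m=m(n,k)=n\left(\frac{L^2\log k}{2k}\right)^{1/\alpha}.$$
By Lemma B.1, this is asymptotically the mean multiplicity of the edge with the $k$th largest frequency.

**A matching constant.** Displace each point of a known finite set $T\subset\mathbb R$ by an independent standard normal variable. An observer sees the unordered displaced points and names a source for each. Let $Q(T)$ be the largest possible expected number of correct answers. For a Poisson process $\Xi$ of rate $\lambda$ on $\mathbb R$, put
$$\psi_D(\lambda)=\frac{\mathbb E\,Q(\Xi\cap[0,D])}{\lambda D}.$$

**Lemma 5.1.** *The limit $\psi(\lambda)=\lim_{D\to\infty}\psi_D(\lambda)$ exists and lies in $(0,1)$. It tends to $1$ as $\lambda\to0$ and to $0$ as $\lambda\to\infty$.*

Accordingly, set $\psi(0)=1$ and $\psi(\infty)=0$.

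**Thresholds.** We can now state the main result.

**Theorem 5.2.** *Let $n,k\to\infty$. The following limits hold whether the suprema are taken over blind rules or over informed rules.*

*(i) If $k^2/\sqrt m\to\xi\in[0,\infty]$, then*
$$\sup\mathbb P(A=1)\longrightarrow\exp\left(-\frac{2\alpha^2}{(1+4\alpha)\sqrt\pi}\,\xi\right).$$

*(ii) If $k/\sqrt m\to\kappa\in[0,\infty]$, then*
$$\sup\mathbb E A\longrightarrow\Psi(\kappa):=\int_0^1\psi\big(\alpha\kappa s^{1+1/(2\alpha)}\big)\,ds.$$

In particular, exact reconstruction with probability tending to one is possible if and only if $k=o\big((n^\alpha\log n)^{1/(1+4\alpha)}\big)$. Accuracy tending to one is possible if and only if $k=o\big((n^\alpha\log n)^{1/(1+2\alpha)}\big)$. When $k$ is of larger order than the second scale, the accuracy of every rule tends to zero.

**Algorithms.** Let $\hat y_r=\sqrt{M_{e_r}/n}$, and define three tolerances
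$$\tau=2\sqrt{(\log n)/n},\qquad h=\tau\log\log n,\qquad H=\tau(\log\log n)^2.$$
Given an integer $R$ and $\epsilon\in[0,1)$, we estimate the square roots of the weights as follows.

1. *Seed.* Find distinct ranks $(r_{ij})_{i<j\le R}$, with the smallest possible maximum, for which some $1\ge\hat u_1\ge\dots\ge\hat u_R>0$ satisfy $|\hat u_i\hat u_j-\hat y_{r_{ij}}|\le\tau$ for all $i<j$.
2. *Test.* Set $b=\hat y_k^{1-\epsilon}/4$. Accept a candidate $v=\hat y_r/\hat u_1$ if $v\ge b$ and each of $v\hat u_1,\dots,v\hat u_R$ is within $h$ of some $\hat y_{r'}$.
3. *Thin.* Scan the seed estimates and then the accepted candidates. Keep each number that is more than $H$ from all numbers kept so far.

The kept numbers serve as vertices. For part (i), we output their $k$ largest pairwise products in order. For part (ii), we match their products to the $\hat y_r$ within short intervals, as described in Appendix B.5 and B.6. If a step is impossible, the output is arbitrary.

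For fixed tuning constants, both rules run in polynomial time and make no use of $\nu$. When $0<\xi<\infty$, the first attains the limit in (i). When $0<\kappa<\infty$, the second comes arbitrarily close to the limit in (ii).

Two features of the model explain why the weights come for free. First, the larger weight in a typical edge among the top $k$ tends to zero. Both endpoints of that edge are therefore measured more precisely, through their edges to vertex 1, than the edge itself. Second, all but a fraction $O(\epsilon)$ of these edges lie among the first $k^{1-\epsilon}$ vertices, whose edges to the seed are still well separated.

## 6 The three-parameter beta process

The beta process with mass $\theta>0$, concentration $\beta>-\alpha$ and discount $\alpha$ satisfies our assumptions with
$$L=\frac{\theta\,\Gamma(1+\beta)}{\alpha\,\Gamma(1-\alpha)\Gamma(\alpha+\beta)}.$$
Take $\alpha=1/2$. If $k\sim x\,n^{1/6}(\log n)^{1/3}$, then $\xi=12x^3/L^2$, and the best probability of exact reconstruction tends to
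$$\exp\left(-\frac{2x^3}{\sqrt\pi\,L^2}\right).$$
Almost all of the top $k$ edges can be reconstructed precisely when $k=o\big(n^{1/4}(\log n)^{1/2}\big)$.

## 7 Conclusions

In the Poisson process graph frequency model, erasing the endpoints of all edges only delays the disclosure of the graph. Under a power law, we have determined the optimal exact and partial reconstruction of the most frequent edges, and shown that the latent weights are asymptotically no help. Our error terms decay only logarithmically, and the seed search has a large exponent, so practical algorithms and finite-sample guarantees remain open. So does the case of frequencies of higher rank.

## Appendix A: Overview

Appendix B.1 proves the results of Section 3, and B.2 collects counting and concentration estimates. B.3 analyzes the weight estimates, and B.4 proves Theorem 5.2(i). B.5 treats matching on the line, and B.6 proves Theorem 5.2(ii).

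## Appendix B: Proofs

### B.1 Identifiability

*Proof of Lemma 3.2.* Four distinct indices in $I$ can be split into two pairs in three ways, all with the same total product. By genericity, the images under $\chi$ are three different splittings of one multiset of four vertices into two edges. A multiset with a repeated vertex has at most one such splitting, since there are no loops. The images are therefore the three perfect matchings of four distinct vertices. Hence $\chi$ sends disjoint pairs to disjoint pairs, and intersecting pairs to intersecting pairs.

Four or more distinct, pairwise intersecting edges have exactly one common vertex. Let $\varphi(i)$ be the vertex common to all $\chi\{i,j\}$, $j\ne i$. Because disjointness is preserved, $\varphi$ is injective, and so $\chi\{i,j\}=\{\varphi(i),\varphi(j)\}$. Any two of the positive numbers $v_i/w_{\varphi(i)}$ have product one, so all equal one. ∎

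*Proof of Theorem 3.3.* Almost surely, each step adds finitely many edges. A nonempty set $S\subseteq\mathbb N$ is then one of the $S_e$ if and only if $S\cap[n]\in C_n$ for all $n\ge\min S$. So $(C_n)_n$ determines the unordered family of sets $S_e$. Their densities are almost surely the distinct numbers $w_e$. By Lemma 3.2, only one decreasing sequence has these pairwise products, and the density of $S_e$ then identifies $e$.

For nonatomic $\nu$, each nontrivial multiplicative relation among distinct points holds on a null set of the product measure. The Poisson weights are therefore almost surely generic. ∎

### B.2 Preliminaries

**Notation.** We work with square roots, which make the noise nearly the same for all edges. Put
$$\gamma=2\alpha,\quad u_i=\sqrt{w_i},\quad y_e=\sqrt{w_e},\quad\hat y_e=\sqrt{M_e/n},\quad y=\sqrt{m/n}.$$
From now on, $u_i$ is the *weight* of $i$ and $y_e$ is the *value* of $e$. Note that $y$ depends on $k$ but not on $n$. Let $f_1,f_2,\dots$ be the edges in order of decreasing value. Write $J(x)=\#\{i:u_i\ge x\}$ and $N(x)=\#\{e:y_e\ge x\}$. "W.h.p." means with probability tending to one.

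**Lemma B.1.** *Almost surely, as $x\to0$,*
$$J(x)\sim Lx^{-\gamma},\qquad N(x)\sim\tfrac12\gamma L^2x^{-\gamma}\log(1/x).$$
*For fixed $\epsilon\in(0,1)$, at most $(2\epsilon+o(1))N(x)$ of the edges of value at least $x$ have an endpoint of weight below $x^{1-\epsilon}$. Moreover, $y_{f_k}\sim y$, and $N(ty)\sim t^{-\gamma}k$ for fixed $t>0$.*

*Proof.* The first claim follows from (1) and the strong law for Poisson processes. It gives $u_i^\gamma\sim L/i$. It also gives $|J(t)-Lt^{-\gamma}|\le\eta t^{-\gamma}+C_\eta$ on $(0,1]$ for every $\eta>0$. Hence, for $a=1$ or $a=x^{1-\epsilon}$,
$$\sum_{i:\,x\le u_i<a}J(x/u_i)\sim Lx^{-\gamma}\sum_{i:\,x\le u_i<a}u_i^\gamma\sim\gamma L^2x^{-\gamma}\log(a/x).$$
For $a=1$, the left side equals $2N(x)+J(\sqrt x)$. For $a=x^{1-\epsilon}$, it bounds the number of edges in the second claim. Substituting the definition of $y$ gives the rest. ∎

**Lemma B.2.** *For every edge $e$ and $d>0$,*
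$$\mathbb P(|\hat y_e-y_e|\ge d\mid\mathcal W)\le2\exp(-nd^2).\tag{2}$$
*The event $\mathcal E=\{|\hat y_e-y_e|\le\tau\text{ for all }e\}$ holds w.h.p.*

*Proof.* Let $M$ be binomial with mean $a$, so that $\mathbb Es^M\le\exp(a(s-1))$ for $s>0$. Apply Markov's inequality with $s=\sqrt{c/a}$, and use $\log s\ge1-1/s$. This bounds $\mathbb P(M\ge c)$ for $c\ge a$, and $\mathbb P(M\le c)$ for $c\le a$, by $\exp(-(\sqrt c-\sqrt a)^2)$. That is (2).

At most $n\sum_ew_e$ edges have $nw_e>1$, and a union bound with (2) handles them. Any other edge can violate $\mathcal E$ only if $M_e\ge j:=\lceil4\log n\rceil$. This has probability at most $(nw_e)^j/j!\le nw_e/j!$, and the sum over $e$ tends to zero. ∎

Consequently, if $\tau=o(y)$, then w.h.p.
$$\{e_1,\dots,e_k\},\quad\{f_1,\dots,f_k\},\quad\{e:y_e\ge y\}\quad\text{differ in }o(k)\text{ edges.}\tag{3}$$

**The posterior.** Put $\omega_e=w_e/(1-w_e)$. Given $\mathcal W$, edge $e$ has step set $S\subseteq[n]$ with probability $(1-w_e)^n\omega_e^{|S|}$. Given $\mathcal W$ and the blocks, an assignment of distinct edges to the blocks therefore has probability proportional to
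$$\prod_e\omega_e^{\,\text{size of the block assigned to }e}.\tag{4}$$

**Conditioning on the seed.** Call the vertices $1,\dots,R$ the *seed*. Unless stated otherwise, we condition on $u_1,\dots,u_R$, and constants $C$, $c$ and $O(\cdot)$ may depend on them. All our limits are deterministic, so bounded convergence removes the conditioning.

The remaining weights form a Poisson process $\Pi$ on $(0,u_R)$. Its intensity $\mu$ satisfies $\mu(u)\le Cu^{-1-\gamma}$, and $\mu(u)\sim\gamma Lu^{-1-\gamma}$ as $u\to0$. The products of a fixed $v\in(0,1)$ with the points of $\Pi$ have intensity $\mu(t/v)/v\le Cv^\gamma t^{-1-\gamma}$. The products of two points of $\Pi$ have intensity
$$\rho(t)=\frac12\int\mu(t/v)\mu(v)\frac{dv}v\sim\tfrac12\gamma^2L^2t^{-1-\gamma}\log(1/t),\qquad t\to0,\tag{5}$$
and $\rho(t)\le Ct^{-1-\gamma}\log(1/t)$ throughout $(0,1)$. In particular, $\rho(ty)\sim\gamma kt^{-1-\gamma}/y$ for fixed $t>0$.

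Call an edge a *hub edge* if it has an endpoint of weight at least $1/\log n$. For large $n$, this includes every edge that meets the seed. Since $\int_{1/\log n}^1v^\gamma\mu(v)\,dv\le C\log\log n$, the values of hub edges not contained in the seed have intensity at most $Ct^{-1-\gamma}\log\log n$.

By the multivariate Mecke formula (Last and Penrose, 2017, Ch. 4), the mean number of $j$-tuples of distinct points of $\Pi$ in a given set is its $\mu^{\otimes j}$-measure. This gives the following counting rule. Consider lists of boundedly many edges, each of value at least $x$, where $x\le1/2$, and each with a non-seed endpoint absent from the earlier edges. Their mean number is at most a product with one factor per edge. The factor is
$$Cx^{-\gamma}\log(1/x),\qquad\text{or}\qquad Cd\,x^{-1-\gamma}\log(1/x)\tag{6}$$
if the value is confined to an interval of length $d$ determined by the earlier edges. If the edge must be a hub edge or must meet an earlier edge, then $\log(1/x)$ can be replaced by $\log\log n$.

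The next lemma is standard; compare Silverman and Brown (1978).

**Lemma B.3.** *Let $\mathcal A_n$ be a measurable family of $q$-element subsets of $(0,u_R)$, each carrying a mark in a fixed compact interval. Suppose that:*

- *the mean measure of the marks of members contained in $\Pi$ converges weakly to a multiple of Lebesgue measure;*
- *for $1\le j<q$, the $\mu^{\otimes(q-j)}$-measure of the ways to complete $j$ given points to a member tends to zero uniformly.*

*Then these marks converge in law to a Poisson process with the limiting mean measure, and w.h.p. the members contained in $\Pi$ are disjoint.*

*Proof.* Expand the $i$th factorial moment measure by the Mecke formula. Tuples of disjoint members contribute the $i$th power of the mean measure. Reorder any other tuple so that its first two members overlap. The first member contributes a factor $O(1)$, the second $o(1)$, and each later one $O(1)$. The method of moments gives the convergence, and the case $i=2$ gives disjointness. ∎

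### B.3 Finding the weights

**Lemma B.4.** *Fix $\delta>0$ and an integer $s>1+1/\delta$, and run the algorithm with $R=2s^2$. Let $x=x_n\to0$ satisfy $H\le x^{1+\gamma+\delta\gamma}$ for large $n$, and suppose that $b\ge x$ w.h.p. Then w.h.p. there is an injection from the kept numbers to the vertices such that:*

- *each kept number is within $H$ of the weight of its vertex;*
- *the image contains every $j$ with $u_j\ge b+H$ that has no other weight within $2H$ of $u_j$.*

*Proof.* We work on $\mathcal E$, with $n$ large.

*The seed is correct.* Let $f_{r_0}=\{R-1,R\}$. Then $e_r=f_r$ for $r\le r_0$, so the true seed gives a feasible family of ranks with maximum $r_0$. There are finitely many families with maximum at most $r_0$. If one is feasible for arbitrarily large $n$, compactness gives $v_1\ge\dots\ge v_R>0$ with $v_iv_j=y_{f_{r_{ij}}}$.

By Lemma 3.2, $f_{r_{ij}}=\{\varphi(i),\varphi(j)\}$ for an increasing $\varphi$. The edge $\{\varphi(R-1),\varphi(R)\}$ has rank above $r_0$ unless $\varphi$ is the identity. Thus Step 1 selects the true family. The identity $v_i^2=(v_iv_j)(v_iv_l)/(v_jv_l)$ then gives $|\hat u_i-u_i|\le C\tau$ for $i\le R$.

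*True weights are accepted.* Let $j>R$ and $u_j\ge b+H$. The edges $\{i,j\}$, $i\le R$, have values at least $u_Rx>\tau$, so all are observed. The candidate $v=\hat y_{\{1,j\}}/\hat u_1$ equals $u_j+O(\tau)$, and $|v\hat u_i-\hat y_{\{i,j\}}|=O(\tau)\le h$. So $v$ is accepted.

*Every accepted candidate is within $Ch$ of a weight.* An accepted $v$ yields edges $g_1,\dots,g_R$ with $|y_{g_i}/u_i-v|\le Ch$. If $i\in g_i$ for some $i$, then $v$ is within $Ch$ of the weight of the other endpoint of $g_i$. It therefore suffices to show that w.h.p. there is no list with
$$i\notin g_i,\qquad y_{g_i}\ge cx,\qquad|y_{g_i}/u_i-y_{g_l}/u_l|\le2Ch\qquad\text{for all }i,l\le R.\tag{7}$$

In such a list, different edges have different sets of non-seed endpoints. Indeed, if the sets agreed for some $i\ne l$, then $y_{g_i}u_l/(y_{g_l}u_i)$ would belong to a finite set determined by the seed. This ratio is $1+O(h/x)=1+o(1)$, so it would equal one. Genericity would then force $i\in g_i$.

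A set of at most $2s-2$ vertices has fewer than $2s^2$ subsets of size at most two. The list therefore contains at least $2s-1$ non-seed vertices, so at least $s$ of its edges introduce a new one. By (6) and (7), the mean number of such sublists of $s$ edges is at most
$$Cx^{-\gamma}\,(hx^{-1-\gamma})^{s-1}\log^s(1/x)\le Cx^{\gamma(\delta(s-1)-1)}\log^s(1/x)\to0.$$

*Thinning.* Map each kept number to a weight within $Ch$ of it. Kept numbers are more than $H$ apart and $h=o(H)$, so the map is injective. Let $j$ be as in the statement. Its candidate or seed estimate is within $H$ of a kept number. That number is mapped to a weight within $2H$ of $u_j$, and hence to $j$. ∎

Call a vertex *found* if it lies in the image of the injection, and call an edge found if both its endpoints are. Let $\tilde y_e$ be the product of the two kept numbers if $e$ is found, and put $\tilde y_e=y_e$ otherwise. Then
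$$|\tilde y_e-y_e|\le3H\ \text{ for all }e,\qquad|\tilde y_e-y_e|\le\frac{3H}{\log n}=o(n^{-1/2})\ \text{ for non-hub }e.\tag{8}$$

### B.4 Exact reconstruction

*Proof of Theorem 5.2(i).* The optimal success probability is nonincreasing in $k$, while $k^2/\sqrt m$ is increasing in $k\ge3$. The cases $\xi=0$ and $\xi=\infty$ therefore follow from the others. So let $0<\xi<\infty$. Then $\log(1/y)\asymp\log n$, $H=o(y)$, and
$$k^2/y\asymp y^{-1-2\gamma}\log^2n\asymp\sqrt n.\tag{9}$$
Take $R=32$.

**Close pairs.** Fix $t>0$ and consider edges of value at least $ty$. The *gap* of two distinct edges is the absolute difference of their values. Call a pair *exceptional* if its edges meet or one of them is a hub edge. For $d\le6H$, the mean numbers of pairs and of exceptional pairs with gap at most $d$ are, respectively,
$$O(d\sqrt n)\qquad\text{and}\qquad O\!\left(d\sqrt n\,\frac{\log\log n}{\log n}\right).\tag{10}$$
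To see this, note that two edges with the same non-seed endpoints have a ratio of values bounded away from one, and hence a gap of at least $cy>d$. In any other pair, one edge has a non-seed endpoint outside the other. List that edge second, and apply (6) and (9). If the first edge lies inside the seed, there are $O(1)$ choices for it.

By (10), w.h.p.
$$\text{every gap exceeds }6H/\log n,\text{ and every exceptional gap exceeds }6H.\tag{11}$$

**The probability of the correct order.** Call a pair *inverted* if its blocks are sorted in the opposite order to its values. Let $\mathcal I_t$ be the event that no pair with values at least $ty$ is inverted. Fix an integer $B$ and put $d=B/\sqrt n$.

On $\mathcal E$, no pair with gap above $2\tau$ is inverted. By (2) and (10), the mean number of inverted pairs with gap in $(d,2\tau]$ is at most
$$C\sum_{j\ge B}(j+1)\exp(-j^2/4),\tag{12}$$
which tends to zero as $B\to\infty$.

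By (11), w.h.p. every pair with gap at most $d$ comes from four distinct points of $\Pi$. Suppose that a four-point set splits in two ways into such a pair, say $v_1v_2\approx v_3v_4$ and $v_1v_3\approx v_2v_4$. Then $v_3/v_2$ and $v_4/v_1$ are both $1+O(d/y)$. The mean number of these sets is $O(k(dy^{-1-\gamma})^2)=o(1)$, so we discard them.

Apply Lemma B.3 to the remaining four-point sets, marked by $\sqrt n$ times the gap. The measure of the completions is at most:

- $Cdy^{-1-2\gamma}\log n$, given one point;
- $Cdy^{-1-\gamma}\log n+Cdy^{-1-2\gamma}$, given two points;
- $Cdy^{-1-\gamma}$, given three points.

All three bounds tend to zero by (9). By (5), the mean number of marks below $s\le B$ is
$$\iint_{ty\le a<a'\le a+s/\sqrt n}\rho(a)\rho(a')\,da\,da'+o(1)\longrightarrow s\,\frac{\gamma^2\xi\,t^{-1-2\gamma}}{1+2\gamma}.$$
So the marks converge to a homogeneous Poisson process on $[0,B]$, and w.h.p. the pairs are disjoint.

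Given $\mathcal W$, disjoint pairs are inverted independently. A non-hub edge has $w_e\to0$, and here $nw_e\ge t^2m\to\infty$. For a pair with mark $s$, the difference of the two multiplicities has mean-to-standard-deviation ratio $\sqrt2s+o(1)$. By the Berry–Esseen theorem, the pair is inverted with probability $\Phi(-\sqrt2s)+o(1)$, uniformly, where $\Phi$ is the standard normal distribution function.

Since $\int_0^\infty\Phi(-\sqrt2s)\,ds=1/(2\sqrt\pi)$, letting $B\to\infty$ and using (12) gives
$$\mathbb P(\mathcal I_t)\to\exp(-c_\alpha\xi t^{-1-2\gamma}),\qquad c_\alpha=\frac{2\alpha^2}{(1+4\alpha)\sqrt\pi}.$$
Let $\mathcal O$ be the event that $e_r=f_r$ for all $r\le k$. For $t<1<t'$, Lemmas B.1 and B.2 show that $\mathcal I_t\subseteq\mathcal O\subseteq\mathcal I_{t'}$ up to events of vanishing probability. Hence
$$\mathbb P(\mathcal O)\to\exp(-c_\alpha\xi).\tag{13}$$

**No informed rule does better.** Given $\mathcal W$ and the blocks, the most probable value of $(e_1,\dots,e_k)$ is $(f_1,\dots,f_k)$. Indeed, suppose that a list $(g_1,\dots,g_k)$ first differs from it at position $r$. In every full assignment extending that list, interchange the edges $g_r$ and $f_r$. This map is injective, and it does not decrease (4), because it gives the larger block to the edge of larger value. Repeating the operation proves the claim. So no rule outputs $(e_1,\dots,e_k)$, with the true vertex names, with probability above $\mathbb P(\mathcal O)$.

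It remains to show that relabeling does not help. Call a list *canonical* if it begins with $\{1,2\},\{1,3\}$, its edges through vertex 1 are $\{1,2\},\{1,3\},\{1,4\},\dots$ in that order, and these edges cover all its vertices. Two canonical lists that differ by a relabeling are equal.

The true list is canonical w.h.p. On $\mathcal E$, all its edges have value at least $y/2$. An edge $\{i,j\}$ in the list that avoids vertex 1 is preceded by $\{1,i\}$ and $\{1,j\}$, whose values are larger by at least $(u_1/u_2-1)y/2>2\tau$. The edges through vertex 1 are in the correct order by (11).

Now relabel the output of any rule to be canonical, whenever this is possible. If $A=1$ and the true list is canonical, the result has the true vertex names. Thus $\mathbb P(A=1)\le\mathbb P(\mathcal O)+o(1)$.

**The blind rule does as well.** Use $\epsilon=0$. By (9), Lemma B.4 applies with $x=y/5$, $\delta=1/2$ and $s=4$. The mean number of pairs of weights above $y/5$ within $2H$ of each other is $O(Hy^{-1-2\gamma})=o(1)$. So w.h.p. every vertex of weight at least $y/2$ is found, and hence so is every edge of value at least $y/2$.

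By (8) and (11), the estimates $\tilde y_e$ put these edges in their true order. All other estimates are below $y/2+3H$. The output is therefore a relabeling of $(f_1,\dots,f_k)$ w.h.p., and (13) completes the proof. ∎

### B.5 Matching on the line

*Proof of Lemma 5.1.* For disjoint sets, $Q(T\cup T')\le Q(T)+Q(T')$, since revealing which observations come from which set can only help. Hence $D\mapsto\mathbb EQ(\Xi\cap[0,D])$ is subadditive. It is also at most $\lambda D$, so Fekete's lemma gives $\psi=\inf_D\psi_D$. We have $\psi\le\psi_1<1$, because $Q(T)<|T|$ whenever $|T|\ge2$.

Naming the nearest source gives $\psi(\lambda)\ge(1-2\Phi(-B))\exp(-4B\lambda)$ for every $B>0$. Thus $\psi>0$ and $\psi(0+)=1$.

Finally, take $D=G/\lambda$ with $G$ fixed, and let $\lambda\to\infty$. The number of sources is Poisson with mean $G$, and the posterior matching tends to the uniform one. Under a uniform matching, any answer has one correct match on average. So $\limsup\psi(\lambda)\le1/G$ for every $G$. ∎

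The definition of $\psi_D$ tells the observer which observations came from $[0,D]$. The following *cell rule* does without this information.

Let $D$ be large and $B=(\log D)^{2/3}$. The input is a set of sources $T\subset[0,D]$ and a multiset of observations $Z\subset[0,D]$. Let $[a,a']$ be the possibly empty convex hull of the points of $[B,D-B]$ at distance at least $B$ from $T$. Put $T'=T\cap[a,a']$ and $Z'=Z\cap[a,a']$. If $|T|\le D^2$ and $|T'|=|Z'|$, give each point of $Z'$ its most probable source in $T'$ under the Gaussian model. Otherwise abstain.

Displace all of $\Xi$ by independent standard normal variables. Let $X_D$ be the number of correct answers when the cell rule is applied to the sources and observations in $[0,D]$.

**Lemma B.5.** *For every $\lambda>0$, $\ \liminf_{D\to\infty}\mathbb EX_D/(\lambda D)\ge\psi(\lambda)$.*

*Proof.* An interval of length $\sqrt D$ contains a source-free subinterval of length $2B$ with probability at least
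$$1-\big(1-\exp(-2\lambda B)\big)^{\lfloor\sqrt D/(2B)\rfloor}\to1.$$
Applying this at both ends of $[0,D]$ gives $\mathbb E|T\setminus T'|=o(D)$.

With probability $1-O(D^{-1}+D\exp(-B^2/2))=1-o(1)$, we have $|T|\le D^2$, no source in $T$ moves by $B$ or more, and no source outside $[0,D]$ lands in $[B,D-B]$. On this event, $Z'$ is exactly the displaced copy of $T'$. By Cauchy–Schwarz, the complementary event costs $o(D)$ matches in expectation. Subadditivity now gives
$$\mathbb EX_D\ge\mathbb EQ(T')-o(D)\ge\mathbb EQ(T)-\mathbb E|T\setminus T'|-o(D)=\lambda D\psi_D(\lambda)-o(D).\qquad∎$$

For fixed $D$, the answers of the cell rule are almost surely unchanged by sufficiently small perturbations of its input. Indeed, coincidences involving the interval endpoints, or gaps of length exactly $2B$, have probability zero. So do ties between posterior probabilities, since the difference of two such probabilities is a nonzero analytic function of the sources and observations.

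### B.6 Partial reconstruction

*Proof of Theorem 5.2(ii).* First let $0<\kappa<\infty$. Then $\log(1/y)\asymp\log n$, $H=o(y)$, and
$$k/y\asymp y^{-1-\gamma}\log n\asymp\sqrt n.\tag{14}$$

**The local limit.** Put $\sigma=1/(2\sqrt n)$, and fix $D$ and $K>1$. A *cell* is an interval $[iD\sigma,(i+1)D\sigma)$ with $i$ an integer. Sums over cells range over those contained in $[y,Ky]$. For a cell $I$ with left endpoint $y_I$, use the coordinates
$$t_e=(y_e-y_I)/\sigma,\qquad z_e=(\hat y_e-y_I)/\sigma.$$

Consider any sequence of cells with $y_I/y\to t$. By (5),
$$\sigma\rho(y_I)\to\lambda(t):=\alpha\kappa t^{-1-\gamma}.$$
The mean number of hub edges with value within $3H$ of $I$ is $O(Hy^{-1-\gamma}\log\log n)=o(1)$. Lemma B.3 applies with $q=2$ on every bounded interval of coordinates, because the completions of one point have measure $O(\sigma y^{-1-\gamma})=o(1)$. Given $\mathcal W$, the variables $z_e-t_e$ are independent and asymptotically standard normal.

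Hence the pairs $(t_e,z_e)$ converge locally in law to a Poisson process of rate $\lambda(t)$ with standard normal displacements. Distant edges do not interfere. By (2), (6) and (14), the mean number on $\mathcal E$ with $|t_e|>D+D'$ and $z_e\in[0,D]$ is at most $C\int_{D'}^\infty\exp(-s^2/4)\,ds$, which vanishes as $D'\to\infty$.

There are $(2/(\kappa D)+o(1))k$ cells per unit of $t$. Suppose that variables $Y_I$ are uniformly bounded and that $\mathbb EY_I\to F(\lambda(t))$ whenever $y_I/y\to t$. Then bounded convergence gives
$$\frac1k\sum_I\mathbb EY_I\to\int_1^K\frac{F(\lambda(t))}{\lambda(t)D}\,\gamma t^{-1-\gamma}\,dt.\tag{15}$$
Also, $\int_1^\infty\psi(\lambda(t))\gamma t^{-1-\gamma}dt=\Psi(\kappa)$, by the substitution $s=t^{-\gamma}$.

**No informed rule does better.** Let $\Gamma_I=\{e:y_e\in I\}$. Fix $G$, and call a cell in $[y,Ky]$ *small* if $|\Gamma_I|\le G$. Reveal $\mathcal W$, the randomness of the rule, and the unordered marked step sets of each small cell. Also reveal the marked step set of every other edge, together with that edge. Call this information $\mathcal F$.

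The output of the rule is $\mathcal F$-measurable. Given $\mathcal F$, the assignments within the small cells are independent, each with law (4). Let $Q_I$ be the sum, over the step sets of $I$, of the largest posterior probability of a source. For bounded coordinates, we have
$$n(y_I+\sigma z)^2=ny_I^2+(1+o(1))\sqrt n\,y_Iz,\qquad\log\omega_e=\text{const}+(1+o(1))\frac{t_e}{\sqrt n\,y_I}.$$
An assignment $e\mapsto z(e)$ thus has posterior weight proportional to $\exp(\sum_et_ez(e)+o(1))$, as in the Gaussian model. Consequently,
$$\mathbb E\big[(|\Gamma_I|-Q_I)\mathbf 1_{I\text{ small}}\big]\to\mathbb E\big[(|T|-Q(T))\mathbf 1_{|T|\le G}\big],\tag{16}$$
where $T$ is a Poisson process of rate $\lambda(t)$ on $[0,D]$.

We must still control the maximum over relabelings. Fix $\epsilon\in(0,1)$ and put $J=J(y^{1-\epsilon})$, which is almost surely $O(k^{1-\epsilon})$. For a relabeling $\varphi$, retain only the guesses $\varphi(\hat e_r)$ contained in $[J]$. They are determined by which of the rule's at most $2k$ vertex names, if any, is sent to each element of $[J]$. So at most $(2k+1)^J=\exp(o(k))$ lists of retained guesses arise, and all are $\mathcal F$-measurable.

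For each list, the numbers of correct guesses in the small cells are conditionally independent. They are at most $G$ and have conditional means at most $Q_I$. Hoeffding's inequality and a union bound show that w.h.p. every list has at most $\sum_{I\text{ small}}Q_I+o(k)$ correct guesses in these cells.

By Lemma B.1, the guesses not retained add at most $(2\epsilon+o(1))k$ correct ones in these cells. By (3), all but $o(k)$ edges of the cells are among $e_1,\dots,e_k$. Hence w.h.p.
$$k(1-A)\ge\sum_{I\text{ small}}(|\Gamma_I|-Q_I)-(2\epsilon+o(1))k.$$
Take expectations and apply (15) and (16). Letting $\epsilon\to0$ and $G,K\to\infty$ gives
$$\limsup\mathbb EA\le\int_1^\infty\psi_D(\lambda(t))\,\gamma t^{-1-\gamma}\,dt.$$
The right side tends to $\Psi(\kappa)$ as $D\to\infty$.

**The blind rule does as well.** Fix $\epsilon\in(0,1)$. Since $(1-\epsilon)(1+\gamma+\epsilon\gamma)<1+\gamma$, equation (14) shows that Lemma B.4 applies with $x=y^{1-\epsilon}/5$ and $\delta=\epsilon$. Choose $R$ accordingly. In every cell, apply the rescaled cell rule to the products of kept numbers and the observed values. Give arbitrary pairs to the blocks left without an answer.

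We first count the edges of value at least $y$ that are not found. W.h.p. $b+H<y^{1-\epsilon}$, and no seed weight has another weight within $2H$. By Lemma B.1, at most $(2\epsilon+o(1))k$ of these edges have an endpoint below $y^{1-\epsilon}$. Any other edge that is not found has a non-seed endpoint above $x$ with a second weight within $2H$ of it. The mean number of such edges is
$$O\big((k+x^{-\gamma})Hx^{-1-\gamma}\big)=o(k),$$
where the term $x^{-\gamma}$ covers the case in which the second weight is the other endpoint. So w.h.p. at most $(2\epsilon+o(1))k$ edges of value at least $y$ are not found.

Let $Y_I$ be the number of correct answers that the cell rule would give in $I$ if it were supplied with all the values $\tilde y_e$, including those of edges not found. W.h.p. there is no hub edge within $3H$ of a given cell. By (8), the rescaled input then differs from the true coordinates by $o(1)$. The local limit and the stability of the cell rule give $\mathbb EY_I\to\mathbb EX_D$, computed at rate $\lambda(t)$.

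The actual rule gives the same answers except in cells containing an edge that is not found. Each such cell costs at most $D^2$ matches. By Lemmas B.1 and B.2, only $o(k)$ of the blocks in our cells have rank above $k$. Relabeling by the injection of Lemma B.4 and applying (15), we obtain
$$\liminf\mathbb EA\ge\int_1^K\frac{\mathbb E_{\lambda(t)}X_D}{\lambda(t)D}\,\gamma t^{-1-\gamma}\,dt-2\epsilon D^2.$$
Let $\epsilon\to0$, then $K\to\infty$, then $D\to\infty$. By Lemma B.5 and Fatou's lemma, the limit inferior of the right side is at least $\Psi(\kappa)$. This proves (ii) for $0<\kappa<\infty$.

For the two remaining cases we no longer condition on the seed. Write $a(n,k)=\sup\mathbb EA$, for either class of rules. An observer can recover any earlier step collection, with its correspondence of blocks, by deleting the later steps.

**The case $\kappa=0$.** Fix $\kappa_0>0$ and use only the first $n'=\lfloor k^2/(\kappa_0y)^2\rfloor$ steps. Then $n'\to\infty$, $n'\le n$ eventually, and $k/\sqrt{m(n',k)}\to\kappa_0$. By (3), the top $k$ edges at steps $n'$ and $n$ differ in $o(k)$ edges w.h.p. Hence $\liminf a(n,k)\ge\Psi(\kappa_0)$, which tends to one as $\kappa_0\to0$.

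**The case $\kappa=\infty$.** Put $c=2^{-1/\alpha}/10$. We claim that w.h.p. every block of rank at most $k$ has size at least $cm$. This is trivial if $cm\le1$. Otherwise, by Lemma B.1, each of $f_1,\dots,f_{2k}$ eventually has mean multiplicity at least $9cm$. By (2), each falls below $cm$ with probability at most $2\exp(-4)<1/2$, independently given $\mathcal W$. The claim follows.

Fix an integer $K\ge2$. By Markov's inequality and Lemma B.1, the conditional mean number of $f_r$ with $r>Kk$ and multiplicity at least $cm$ is at most
$$\frac1{cy^2}\sum_{r>Kk}y_{f_r}^2\sim C_\alpha K^{1-1/\alpha}k,$$
where $C_\alpha$ depends only on $\alpha$. So on average at most $(C_\alpha K^{1-1/\alpha}+o(1))k$ of the top $k$ edges lie outside $\{f_1,\dots,f_{Kk}\}$.

Fix $\kappa_0>0$ and choose $n'$ with $Kk/\sqrt{m(n',Kk)}\to\kappa_0$. Since $\kappa=\infty$, we have $n'\ge n$ eventually. By (3), w.h.p. the top $Kk$ edges at step $n'$ include all but $o(k)$ of $f_1,\dots,f_{Kk}$. An observer at step $n'$ can run any rule for $(n,k)$ and copy its answers. Therefore
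$$a(n,k)\le K\,a(n',Kk)+C_\alpha K^{1-1/\alpha}+o(1)=K\Psi(\kappa_0)+C_\alpha K^{1-1/\alpha}+o(1).$$
Let $\kappa_0\to\infty$ and then $K\to\infty$. Since $\alpha<1$, this gives $a(n,k)\to0$. ∎

## References

- M. Boutin and G. Kemper (2004). On reconstructing $n$-point configurations from the distribution of distances or areas. *Adv. Appl. Math.* 32.
- T. Broderick and D. Cai (2016). Edge-exchangeable graphs and sparsity. arXiv:1603.06898.
- D. Cai, T. Campbell and T. Broderick (2016). Edge-exchangeable graphs and sparsity. *NIPS*; arXiv:1612.05519.
- T. Campbell, D. Cai and T. Broderick (2018). Exchangeable trait allocations. *Electron. J. Stat.* 12.
- H. Crane and W. Dempsey (2018). Edge exchangeable models for interaction networks. *J. Amer. Statist. Assoc.* 113.
- Z. Fan, T. L. H. Wee and K. Y. Yang (2026). Bayesian inference of planted matchings: local posterior approximation and infinite-volume limit. arXiv:2603.08542.
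- W. Feller (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.
- D. V. Fomin (2017). Is the multiset of $n$ integers uniquely determined by the multiset of its $s$-sums? arXiv:1709.06046.
- I. Gkioulekas, S. J. Gortler, L. Theran and T. Zickler (2021). Trilateration using unlabeled path or loop lengths. arXiv:2012.14527.
- S. J. Gortler, L. Theran and D. P. Thurston (2018). Generic unlabeled global rigidity. arXiv:1806.08688.
- S. Huang and I. Dokmanić (2018). Reconstructing point sets from distance distributions. arXiv:1804.02465.
- S. Janson (2018). On edge exchangeable random graphs. *J. Stat. Phys.* 173; arXiv:1702.06396.
- D. Kunisky and J. Niles-Weed (2022). Strong recovery of geometric planted matchings. *SODA*; arXiv:2107.05567.
- J. Lambek and L. Moser (1959). On some two way classifications of integers. *Canad. Math. Bull.* 2.
- G. Last and M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.
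- L. Lufkin, Y. Wu and J. Xu (2024). Sharp information-theoretic thresholds for shuffled linear regression. arXiv:2402.09693.
- J. L. Selfridge and E. G. Straus (1958). On the determination of numbers by their sums of a fixed order. *Pacific J. Math.* 8.
- B. Silverman and T. Brown (1978). Short distances, flat triangles and Poisson limits. *J. Appl. Probab.* 15.
- H. Whitney (1932). Congruent graphs and the connectivity of graphs. *Amer. J. Math.* 54.
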